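# Sharp Out-of-Sample Reliability of Radius Maximization for Joint Chance Constraints with Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker with a fixed budget can use a Wasserstein distributionally robust joint chance constraint with right-hand-side uncertainty (RHS-WDRJCC) in two ways: minimize the risk level, or maximize the radius. Zhou et al. (2024) solve both problems with their Strengthened and Faster Linear Approximation (SFLA) and observe that the second is more reliable out of sample. This paper asks how far each is from the most reliable decision the budget can buy. We answer this for convex decision sets and errors with jointly exponential tails of a common scale and arbitrary dependence.

Let $R$ be the true violation probability of the radius maximizer at risk level $\epsilon$ with $N$ samples, and let $R^*$ be the smallest affordable one. Up to an explicit binomial tail, $2\epsilon N\log(R/R^*)$ is stochastically dominated by $\chi^2_{2D}$, where $D$ is at most the number of decision variables. This holds for every $N$, however small $R^*$ is. The chi-square law cannot be improved, and the rate is minimax optimal. Risk minimization, in contrast, can lose a factor $D$ with constant probability for arbitrarily large $N$.

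## 1. Introduction

Reserve procurement and network operation often start from a budget and seek the highest reliability within it. A decision $x\in\mathbb R^L$ is safe when the random vector $\xi$ lies in
$$\mathcal S(x)=\{\xi \mid a_p^\top x\le b_p^\top\xi+d_p,\ p\in[P]\},\qquad b_p\ne0 .$$
Write $\mathcal X_\tau=\{x\in\mathcal X\mid c(x)\le\tau\}$ for the affordable decisions. A decision-maker who knew the law of $\xi$ could attain
$$R^*=\inf_{x\in\mathcal X_\tau}R(x),\qquad R(x)=\mathbb P[\xi\notin\mathcal S(x)].$$

When only $N$ samples are available, Zhou et al. (2024) propose *risk minimization* and *radius maximization*. They prove that the two have the same feasible decisions, and they find numerically that radius maximization is slightly more reliable. This raises the question of how large $R(x)/R^*$ is under each rule. The demanding case is $R^*\ll1/N$, where good decisions typically violate no sample.

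Existing guarantees address other quantities. Scenario theory gives sharp Beta bounds on violation probabilities (Campi and Garatti 2008) and extends to solutions that violate some samples (Garatti and Campi 2022). It certifies nothing below order $1/N$. Deo and Murthy (2025) extrapolate beyond this level and obtain asymptotically near-efficient decisions. Choi et al. (2026) prove feasibility at all sufficiently small risk levels with polynomially fewer samples. These two works allow more general tails than this paper, but their guarantees are asymptotic. Blanchet et al. (2024) obtain sample sizes independent of the risk level by sampling from a conditioned law. Uniform bounds for extreme regions (Goix et al. 2015) decay as the inverse square root of the number of tail samples.

This paper makes three contributions.

1. We bound the whole distribution of $R/R^*$ for radius maximization (Theorem 1). The bound has order $1+D/(\epsilon N)$, with no logarithmic factor and no curvature or nondegeneracy condition.
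2. We show that the bound is sharp, and that on the same instances risk minimization loses a factor of order $D$ (Theorem 2).
3. We show that no data-driven rule has a better rate (Theorem 3).

Section 2 gives the formulation, Section 3 the upper bound and Section 4 the lower bounds. Section 5 evaluates them and Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Throughout, $\mathcal X_\tau$ is nonempty, compact and convex, the samples are i.i.d., $\epsilon\in(0,1)$, $\theta>0$ and $P\ge2$. We set
$$k=\epsilon N,\qquad K=\lceil k\rceil,\qquad D=\min\{L,P-1\}.$$
The variables $E,E_1,E_2,\dots$ are independent unit exponentials, and $\Gamma_n$ is a sum of $n$ such variables.

### 2.1. Robustness Maximization with SFLA

Normalize the rows by
$$Z_p=-b_p^\top\xi/\|b_p\|_*,\qquad y_p(x)=(d_p-a_p^\top x)/\|b_p\|_* .$$
With $F(y)=\mathbb P[Z\not\le y]$ we have $R(x)=F(y(x))$. Sample $i$ has loss $\ell_i(x)=\max_p(Z_{ip}-y_p(x))$. The possibly fractional sum of the $k$ largest losses is
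$$T_k(x)=\max_{\alpha\in[0,1]^N,\ \sum\alpha_i=k}\ \sum_i\alpha_i\ell_i(x)=\min_t\Big\{kt+\sum_i(\ell_i(x)-t)^+\Big\}.\tag{1}$$

With its default parameter $\kappa=\mathbf 1$, SFLA accepts $x$ exactly when $T_{\epsilon N}(x)\le-\theta N$ (Zhou et al. 2024, Corollary 1; Chen et al. 2023, Proposition 12). The two robustness maximization problems are therefore
$$\text{(Rad)}\quad\max\{\theta'\ge\theta\mid T_{\epsilon N}(x)\le-\theta'N,\ x\in\mathcal X_\tau\},$$
$$\text{(Risk)}\quad\min\{\epsilon'\in[0,\epsilon]\mid T_{\epsilon'N}(x)\le-\theta N,\ x\in\mathcal X_\tau\}.$$
Let $x^{\rm rad}$ and $x^{\rm risk}$ be their optimal decisions of least Euclidean norm, and let $\hat\epsilon$ be the value of (Risk). Let $x(k')$ be the least-norm minimizer of $T_{k'}$ on $\mathcal X_\tau$.

**Proposition 1.** *The two problems are feasible on the same event $\mathcal E$. On $\mathcal E$, we have $x^{\rm rad}=x(\epsilon N)$ and $x^{\rm risk}=x(\hat\epsilon N)$.*

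The first claim is due to Zhou et al. (2024, Theorem 3). The second is the usual inverse relation between conditional value-at-risk (CVaR) and buffered probability (Mafusalov and Uryasev 2018). It shows that risk minimization uses fewer samples as the budget grows.

### 2.2. Tail Model

**Assumption 1.** *There are $u\in\mathbb R^P$ with $F(u)>0$, a scale $\sigma>0$, and a random vector $S\in[-\infty,0]^P$ with $\max_pS_p=0$, independent of $E$, such that the law of $Z\vee u$ given $Z\not\le u$ is the law of $(u+\sigma(E\mathbf 1+S))\vee u$.*

Here $\vee$ is the componentwise maximum. This is the multivariate generalized Pareto model with zero shape and a common scale. Every dependence structure in that model arises from some $S$ (Rootzén et al. 2018). The law below $u$ is unrestricted, and neither rule needs to know $u$, $\sigma$ or $S$.

The probability covered by the tail model is measured by
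$$\bar\epsilon=\min_{x\in\mathcal X_\tau}\mathbb P[\ell_1(x)>t_u(x)],\qquad t_u(x)=\max_p(u_p-y_p(x)).$$
It satisfies $\bar\epsilon\ge\min_p\mathbb P[Z_p>u_p]$. The chance of running out of tail samples is accounted for by
$$\delta(\bar\epsilon)=\mathbb P[\mathrm{Bin}(N,\bar\epsilon)<K+D].$$

If $y(x)\ge u$, the true CVaR of $\ell_1(x)$ at any level $\epsilon'\le\bar\epsilon$ equals $\sigma(1+\log(R(x)/\epsilon'))$. Both rules thus aim at the minimizer of $R$, and they differ only in sampling error.

## 3. Reliability of Radius Maximization

### 3.1. Main Result and Derivation

**Theorem 1.** *Let $G=\sum_{l=1}^DE_l/\max\{\epsilon N,l\}$. Under Assumption 1, for all $s\ge0$,*
$$\mathbb P\big[\mathcal E,\ R(x^{\rm rad})>e^sR^*\big]\ \le\ \mathbb P[G>s]+\delta(\bar\epsilon)\ \le\ \mathbb P\big[\chi^2_{2D}>2\epsilon Ns\big]+\delta(\bar\epsilon).$$

The proof first finds the exact law of the in-sample optimal value, given the optimal decision, in a Poisson version of the problem. This step draws on the exact density of regression quantiles (Koenker and Bassett 1978), their Poisson limits (Chernozhukov 2005), and Gamma laws for empty regions (Møller and Zuyev 1996).

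The second step pulls the solution toward a truly optimal decision with a growing penalty. The in-sample value then rises at a speed that depends only on the current decision. This allows the sampling noise to be removed by deconvolution while the monotonicity is preserved.

### 3.2. Key Properties and Practical Relevance

The number of samples needed does not depend on how rare the violations are.

**Corollary 1.** *Suppose Assumption 1 holds and $\bar\epsilon N\ge2(K+D)$. With probability at least $1-\alpha-e^{-\bar\epsilon N/8}$, either (Rad) is infeasible or*
$$R(x^{\rm rad})\le R^*\exp\Big(\frac{2D+2\log(1/\alpha)}{\epsilon N}\Big).$$

The bound also holds in the limit when the tails are only asymptotically exponential.

**Corollary 2.** *In place of Assumption 1, suppose that for some $\sigma$ and $S$ as above,*
$$\lim_{t\to\infty}\frac{F(y+t\mathbf 1)}{F(t\mathbf 1)}=\mathbb E\,e^{\max_p(S_p-y_p/\sigma)}\quad\text{for all }y\in\mathbb R^P.\tag{2}$$
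*Keep $k=\epsilon N$ fixed and replace $y(x)$ by $y(x)+h_N\mathbf 1$, where $h_N\to\infty$. For Lebesgue-almost every $(a_1,\dots,a_P)$ and all $s\ge0$,*
$$\limsup_{N\to\infty}\mathbb P[\mathcal E,\ R(x^{\rm rad})>e^sR^*]\le\mathbb P[G>s].$$

With the Euclidean norm, (2) holds for arbitrary $b_p$ whenever $\xi$ is spherical and its marginal tail satisfies $\bar F(t+r)/\bar F(t)\to e^{-r/\sigma}$. Indeed, the rows are identically distributed. Two rows with different directions both exceed $t$ with probability at most $\bar F(c't)=o(\bar F(t))$, for some $c'>1$.

The common scale cannot simply be dropped. Let $Z$ equal $(E,0)$ or $(0,E/2)$ with equal probabilities, and let $y(x)=(h+x,h-x)$ with $|x|\le h$. For a given sample, $x(k)$ does not depend on large $h$. Its risk is therefore of order $e^{-h}$, while $x=h/3$ has risk $e^{-4h/3}$.

Known differences between the margins can be corrected, because the proof of Theorem 1 only needs each $y_p$ to be concave and Lipschitz. Suppose the excesses are multivariate generalized Pareto with known scales $\sigma_p$ and shapes $\zeta_p\ge0$. Apply the map $z\mapsto\zeta_p^{-1}\log(1+\zeta_p(z-u_p)/\sigma_p)$, continued linearly below $u_p$, to both $Z_p$ and $y_p$. This preserves $R$ and convexity, and it restores Assumption 1.

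## 4. Comparison with Other Decision Rules

### 4.1. Risk Minimization

Consider one expensive reserve, row $0$, and $L$ cheap reserves, rows $1,\dots,L$, so that $D=L$. One uniformly chosen coordinate of $Z$ equals $E$, and the others are zero. For a budget $h>0$ and a small price $\gamma>0$, set
$$\mathcal X_\tau=[-\gamma^{-1/2},\gamma^{-1/2}]^L,\qquad y_0=h-\gamma\sum_{p=1}^Lx_p,\qquad y_p=y_0+x_p.\tag{3}$$
Then $(1-L\gamma)y_0+\gamma\sum_{p\ge1}y_p=h$. Assumption 1 holds with $u=0$, $\sigma=1$ and $\bar\epsilon\ge1/(L+1)$.

Let $Z_{p(r)}$ be the $r$th largest observation in row $p$. Let $\mathcal A_r$ be the event that $Z_{0(r)},Z_{1(1)},\dots,Z_{L(1)}$ are all positive, and put
$$W_r=1+\sum_{p=1}^Le^{Z_{0(r)}-Z_{p(1)}}.$$
Finally, let $q(k')$ be $k'h$ minus the fractional sum of the $k'$ largest observations in row $0$.

**Proposition 2.** *Fix $h$ and let $\gamma\downarrow0$. Almost surely on $\mathcal A_K\cap\{q(k)>\theta N\}$, both problems are eventually feasible, $\lceil\hat\epsilon N\rceil$ is eventually a constant $\hat K\le K$, and*
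$$R(x^{\rm rad})/R^*\to W_K,\qquad R(x^{\rm risk})/R^*\to W_{\hat K}\ge W_K .$$

In this limit, radius maximization is at least as reliable on almost every such data set. A generous budget gives $\hat K=1$, which leads to the following bounds.

**Theorem 2.** *Fix $L,N,\epsilon,\theta$ and let $\delta=\delta(1/(L+1))$. With suprema over the instances (3), for all $s\ge0$ and $\lambda\ge1$,*
$$\sup\mathbb P[\mathcal E,\ R(x^{\rm rad})>e^sR^*]\ge\mathbb P\Big[\sum_{l=1}^L\frac{E_l}{K+l-1}>s\Big]-\delta,\tag{4}$$
$$\sup\mathbb P[\mathcal E,\ R(x^{\rm risk})>\lambda R^*]\ge1-(1-1/\lambda)^L-\delta.\tag{5}$$

The sum in (4) is always at least $G/2$. It equals $G$ if $k=1$, or if $L=1$ and $k$ is an integer. Multiplied by $2k$, it converges in law to $\chi^2_{2L}$ as $k\to\infty$. Since $\delta\to0$ as $N\to\infty$ for each $k$, no stochastically smaller law can replace $\chi^2_{2D}$ in Theorem 1.

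Now fix $\epsilon<1/(L+1)$ and let $N$ grow. By Theorem 1, the ratio for radius maximization tends to one in probability, uniformly over these instances. By (5), the worst-case probability that risk minimization loses a factor $L$ stays above $1-1/e-o(1)$, for any choice of $\theta$.

### 4.2. Arbitrary Data-Driven Rules

**Theorem 3.** *Let $\epsilon\le1/5$ and $\epsilon N\ge L$. There are $\mathcal X_\tau$ and $y$ with $D=L$, and finitely many laws satisfying Assumption 1 with $\bar\epsilon\ge3\epsilon$, with the following property. For every rule $\tilde x$ mapping samples to $\mathcal X_\tau$, one of these laws gives*
$$\mathbb P\Big[R(\tilde x)\ge\Big(1+\frac{L}{320\,\epsilon N}\Big)R^*\Big]\ge\frac17 .$$

Thus radius maximization has the minimax rate when $\epsilon$ is a constant fraction of $\bar\epsilon$.

## 5. Numerical Illustration

The table evaluates the closed-form bounds on the 95% quantile of $R/R^*$ for the instances (3), with $L=10$ and $\epsilon=0.05$. No simulation is involved. The term $\delta$ is below $10^{-6}$ in every row.

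| $N$ | Radius maximization (upper bound) | Risk minimization (worst-case lower bound) |
|---|---|---|
| 2,000 | 1.171 | 195 |
| 10,000 | 1.032 | 195 |
| 100,000 | 1.004 | 195 |

## 6. Conclusion

Under jointly exponential tails, radius maximization with SFLA attains nearly the best affordable reliability, even when violations are too rare to observe. Its worst-case loss is governed by a sharp chi-square bound. Risk minimization has no comparable guarantee, because a larger budget leaves it with fewer effective samples.

The analysis requires a convex decision set. It identifies a mechanism consistent with the unit commitment experiments of Zhou et al. (2024), but it does not cover their binary variables. Gaussian tails and the exact nonconvex reformulation are also outside its scope.

## Appendix. Proofs

Rescale so that $\sigma=1$. Let $\nu$ be the law of the random convex function
$$m(x)=\max_p(u_p+S_p-y_p(x)).$$
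These functions are uniformly bounded and uniformly Lipschitz on $\mathcal X_\tau$, and $m\le t_u$. Identify a pair $(w,m)$, $w\in\mathbb R$, with the function $f=w+m$, and define
$$\mathsf M(dw,dm)=F(u)e^{-w}\,dw\,\nu(dm),\qquad\Lambda(x)=F(u)\,\mathbb Ee^{m(x)}.$$
Then $\mathsf M\{f\mid f(x)\ge t\}=\Lambda(x)e^{-t}$. Assumption 1 gives the following fact.

(★) The law of $\ell_1\vee t_u$ and the image of $\mathsf M$ under $f\mapsto f\vee t_u$ agree on the set of functions other than $t_u$.

In particular,
$$\mathbb P[\ell_1(x)>t]=\Lambda(x)e^{-t}\ \text{ for }t\ge t_u(x),\qquad\bar\epsilon=\min_x\Lambda(x)e^{-t_u(x)}.\tag{6}$$

We compare two families of functions: the sample $\{\ell_i\}$ under $\mathbb P$, and a Poisson process with intensity $\mathsf M$ under $\mathbb Q$. In the latter, only finitely many functions exceed any given level.

Fix a continuous strictly convex function $g$ on $\mathcal X_\tau$. For any family $\{f_i\}$ with at least $K$ members, define $T_k$ as in (1) and put $C=T_k/k$. Let $\hat x$ be the unique minimizer of $C+g$, and let $\hat t$ be the $K$th largest of the values $f_i(\hat x)$. Set
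$$j=\#\{i\mid f_i(\hat x)>\hat t\},\qquad n=\#\{i\mid f_i(\hat x)\ge\hat t\},$$
$$V=\Lambda(\hat x)e^{-\hat t},\qquad\Sigma=\sum_i(f_i(\hat x)-\hat t)^+.$$
Then $j<K\le n$ and
$$C(\hat x)=\log\Lambda(\hat x)-\log V+\Sigma/k.\tag{7}$$

The proof of Theorem 1 rests on three lemmas.

**Lemma 1.** *(a) Under $\mathbb Q$, $n-j\le D+1$ almost surely. Given $(\hat x,j,n)$, the variables $V$ and $\Sigma$ are independent and have the laws of $\Gamma_n$ and $\Gamma_j$.*

*(b) For every Borel set $B$, $\ \mathbb P[\hat x\in B,\ V<\bar\epsilon]\ge(1-\delta(\bar\epsilon))\,\mathbb Q[\hat x\in B]$.*

*Proof.* **Ties.** Fix $m_1,\dots,m_{D+2}$. If the functions $w_i+m_i$ all take the value $t$ at $x$, then $w=(t-m_i(x))_i$. This vector is a Lipschitz function of $(x,t)\in\mathbb R^{L+1}$, and also of $y(x)+t\mathbf 1\in\mathbb R^P$. Such $w$ therefore form a null set in $\mathbb R^{D+2}$. Hence, almost surely, no $D+2$ functions of the process tie at any point, and $n-j\le D+1$.

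**Localization.** Call an $n$-tuple of functions *active* if, with $(\hat x,\hat t)$ computed from the tuple alone, all its values at $\hat x$ are at least $\hat t$. Let $\mathcal T_{j,n}$ be the set of active $n$-tuples with exactly $j$ values above $\hat t$.

A subfamily equals the set $\{f_i\mid f_i(\hat x)\ge\hat t\}$ of the full family if and only if it is active and every other function lies strictly below its $\hat t$ at its $\hat x$. In both directions, the two objectives agree near the point in question, and a local minimizer of a convex function is global.

**Change of variables.** Consider tuples in $\mathcal T_{j,n}$ whose first $j$ members are those above $\hat t$. The other orderings are symmetric. Fix $m_1,\dots,m_n$ and the differences $e_i=w_i-w_n$ for $i>j$. Let $x$ minimize
$$\frac1k\Big[\sum_{i\le j}m_i+\big(\text{sum of the }k-j\text{ largest of }e_i+m_i,\ i>j\big)\Big]+g.\tag{8}$$
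This point depends only on $(e,m)$. Put $t=w_n+m_n(x)$, and put $z_i=w_i+m_i(x)-t$ for $i\le j$.

Wherever the first $j$ functions exceed the rest, (8) differs from $C+g$ by a constant. By localization, the tuple is of the stated kind if and only if

- the numbers $e_i+m_i(x)$, $i>j$, coincide, and
- $z_1,\dots,z_j>0$.

In that case $(\hat x,\hat t)=(x,t)$ and $\Sigma=\sum_iz_i$. The first condition involves only $(e,m)$. For fixed $(e,m)$, the map $(w_1,\dots,w_j,w_n)\mapsto(z,t)$ is affine with Jacobian one, and
$$e^{-\sum_iw_i}=e^{\sum_im_i(x)}\,e^{-nt}\,e^{-\sum_iz_i}.$$
Substitute $V=\Lambda(x)e^{-t}$. The image of $\mathsf M^n$ restricted to $\mathcal T_{j,n}$ under $(\hat x,V,\Sigma)$ is then a product measure
$$\pi_{j,n}(dx)\otimes V^{n-1}dV\otimes\mathrm{Law}(\Gamma_j).\tag{9}$$

**Poisson family.** By the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4), the expected sum over ordered $n$-tuples of distinct points is an integral against $\mathsf M^n$, with the remaining points forming an independent copy of the process. That copy lies below $\hat t$ at $\hat x$ with probability $e^{-V}$. On the event that the counts are $(j,n)$, the law of $(\hat x,V,\Sigma)$ is thus (9) multiplied by $e^{-V}/n!$. This proves (a) and gives
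$$\mathbb Q[\hat x\in B,\ j,\ n]=\pi_{j,n}(B)/n .$$

**Sample.** By (6), $V<\bar\epsilon$ implies $\hat t>t_u(\hat x)$. By localization, membership in $\mathcal T_{j,n}\cap\{\hat x\in B,\ V<\bar\epsilon\}$ is therefore unchanged when each $f_i$ is replaced by the convex function $f_i\vee t_u$. So (★) lets us integrate such sample tuples against $\mathsf M^n$. Each other sample lies below $\hat t$ at $\hat x$ with probability $1-V$. Hence
$$\mathbb P[\hat x\in B,\ j,\ n,\ V<\bar\epsilon]=\binom Nn\pi_{j,n}(B)\int_0^{\bar\epsilon}V^{n-1}(1-V)^{N-n}dV=\frac{\pi_{j,n}(B)}n\,\mathbb P[\mathrm{Bin}(N,\bar\epsilon)\ge n].$$
Summing over $(j,n)$ and using $n\le K+D$ proves (b). ∎

**Lemma 2.** *Let $A_{j,n}=-\log\Gamma_n+\Gamma'_j/k$, where $\Gamma'_j$ is an independent copy of $\Gamma_j$, and let $A=A_{K-1,K}$. If $0\le j<K\le n\le j+D+1$, there is an integrable $B_{j,n}\ge0$ such that*
$$A_{j,n}+G\overset{d}=A+B_{j,n},$$
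*where the summands on each side are independent.*

*Proof.* Put $\lambda_l=\max\{k,l\}$. This equals $k$ for $l<K$ and $l$ for $l\ge K$. The Beta–Gamma identity gives $-\log\Gamma_l\overset d=-\log\Gamma_{l+1}+E/l$. Hence
$$A\overset d=A_{j,n}+\sum_{l=j+1}^{n-1}E_l/\lambda_l .$$
The last sum has at most $D$ terms, and its $l$th term has rate $\lambda_{j+l}\ge\lambda_l$.

For $\lambda\le\lambda'$, Laplace transforms show that $E/\lambda\overset d=E_1/\lambda'+IE_2/\lambda$, where $I$ is an independent Bernoulli variable with mean $1-\lambda/\lambda'$. Applying this term by term writes $G$ as the sum above plus an independent nonnegative remainder, which we take as $B_{j,n}$. ∎

**Lemma 3.** *Let $\Phi=\log\Lambda+g$. For every $x^*\in\mathcal X_\tau$ and $s\ge0$,*
$$\mathbb Q[\Phi(\hat x)>\Phi(x^*)+s]\le\mathbb P[G>s].$$

*Proof.* Let $\rho(x)=\|x-x^*\|_2^2$. For $\mu\ge0$, replace $g$ by $g+\mu\rho$. Denote the resulting minimizer, counts and optimal value by $\hat x_\mu$, $(j_\mu,n_\mu)$ and $v_\mu$. Take the variables $B_{j,n}$ independent of the process and put
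$$Y_\mu=\Phi(\hat x_\mu)+\mu\rho(\hat x_\mu)+B_{j_\mu,n_\mu}.$$

Write $\varphi_X$ for the characteristic function of $X$. Condition on $(\hat x_\mu,j_\mu,n_\mu)$ and use (7), Lemma 1(a) and Lemma 2. For every bounded measurable $\psi$,
$$\varphi_G(\omega)\,\mathbb E[\psi(\hat x_\mu)e^{i\omega v_\mu}]=\varphi_A(\omega)\,\mathbb E[\psi(\hat x_\mu)e^{i\omega Y_\mu}].\tag{10}$$
Here
$$\varphi_A(\omega)=\frac{\Gamma(K-i\omega)}{\Gamma(K)}\,(1-i\omega/k)^{1-K},$$
which never vanishes.

The map $\mu\mapsto v_\mu$ is concave and Lipschitz, with derivative $\rho(\hat x_\mu)$ almost everywhere. The oscillation of $C+g$ on $\mathcal X_\tau$ is bounded by a deterministic constant. Hence $\hat x_\mu\to x^*$ and $v_\mu\uparrow v_\infty=C(x^*)+g(x^*)$ as $\mu\to\infty$. Moreover, $\int_0^\infty\rho(\hat x_\mu)\,d\mu=v_\infty-v_0$ is bounded. Fubini's theorem gives
$$\mathbb Ee^{i\omega v_\infty}-\mathbb Ee^{i\omega v_0}=i\omega\int_0^\infty\mathbb E[\rho(\hat x_\mu)e^{i\omega v_\mu}]\,d\mu.\tag{11}$$

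Almost surely there are no ties at the fixed point $x^*$. So (7) and Lemma 1(a), applied to the set $\{x^*\}$, show that $v_\infty\overset d=\Phi(x^*)+A$. Multiply (11) by $\varphi_G/\varphi_A$ and apply (10) with $\psi=1$ and $\psi=\rho$:
$$\mathbb Ee^{i\omega(\Phi(x^*)+G)}-\mathbb Ee^{i\omega Y_0}=i\omega\int e^{i\omega r}\varrho(dr),\qquad\varrho(\cdot)=\int_0^\infty\mathbb E\big[\rho(\hat x_\mu)\mathbf 1\{Y_\mu\in\cdot\}\big]\,d\mu .$$
The measure $\varrho$ is finite and nonnegative. The left side equals $i\omega\int e^{i\omega r}H(r)\,dr$, where
$$H(r)=\mathbb P[\Phi(x^*)+G>r]-\mathbb Q[Y_0>r]$$
is integrable and right-continuous. Uniqueness of Fourier transforms gives $H(r)\,dr=\varrho(dr)$, so $H\ge0$ everywhere. The claim follows because $Y_0\ge\Phi(\hat x)$. ∎

### Proof of Proposition 1

The average $T_{k'}(x)/k'$ is nonincreasing in $k'$. Hence $T_{k'}(x)\le-\theta N$ implies the same inequality at every higher level. This proves the feasibility claim. The claim for (Rad) is immediate.

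The function $k'\mapsto\min_xT_{k'}(x)$ is continuous and vanishes at zero. At the least feasible level it therefore equals $-\theta N$. The decisions feasible at that level are exactly the minimizers of $T_{\hat\epsilon N}$. ∎

### Proof of Theorem 1 and Corollary 1

Let $x^*$ minimize $\Lambda$, with value $\Lambda^*$, and take $g=\eta\|x\|_2^2$. By Lemmas 3 and 1(b), with probability at least $(1-\delta(\bar\epsilon))\,\mathbb P[G\le s]$ the sample minimizer satisfies
$$\log\Lambda(\hat x)\le\log\Lambda^*+\eta\|x^*\|_2^2+s\qquad\text{and}\qquad V<\bar\epsilon .$$

Let $\eta\downarrow0$ along a sequence. Every limit point of $\hat x$ minimizes $T_k$ and has norm at most $\|x(k)\|_2$, so $\hat x\to x(k)$. By the reverse Fatou lemma, with at least the same probability,
$$\Lambda(x(k))\le e^s\Lambda^*\qquad\text{and}\qquad\Lambda(x(k))e^{-t}\le\bar\epsilon,$$
where $t$ is the $K$th largest loss at $x(k)$. By (6), the second inequality implies $t\ge t_u(x(k))$.

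On $\mathcal E$ we have $t\le T_k(x(k))/k<0$. Hence, by (6),
$$R(x^{\rm rad})=\Lambda(x(k))\le\min\{e^s\Lambda^*,\bar\epsilon\}.$$
For any $x$, (6) gives $R(x)=\Lambda(x)$ if $t_u(x)\le0$, and $R(x)\ge\bar\epsilon$ otherwise. So $R^*\ge\min\{\Lambda^*,\bar\epsilon\}$, and $R(x^{\rm rad})\le e^sR^*$. Finally, $2kG\le2\sum_{l\le D}E_l\sim\chi^2_{2D}$.

The corollary follows from the Chernoff bounds $\mathbb P[\Gamma_D>2D+2r]\le(2/e)^De^{-r}$ and $\delta(\bar\epsilon)\le e^{-\bar\epsilon N/8}$. ∎

### Proof of Corollary 2

Choose $u_N$ with $NF(u_N\mathbf 1)\to1$. Condition (2) says that $e^Z$ is regularly varying. The points $Z_i-u_N\mathbf 1$ therefore converge in law, as a point process on $[-\infty,\infty]^P\setminus\{-\infty\mathbf 1\}$, to the Poisson process of points $w\mathbf 1+S$ with intensity $e^{-w}dw\otimes\mathrm{Law}(S)$ (Resnick 2007, Chapter 6).

Since $y$ is bounded, $T_k$ depends only on points whose largest coordinate is at least the $K$th largest such coordinate minus a constant. It depends on them continuously. Thus $T_k/k-u_N+h_N$ converges in law, in the uniform norm, to the Poisson objective $C$.

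Adding $\|b_p\|_*v$ to every $a_p$ adds $v^\top x$ to $C$. The concave function $v\mapsto\min_x(C(x)+v^\top x)$ is differentiable almost everywhere, and the minimizer is unique at such $v$. By Fubini's theorem, for almost every $(a_p)$ the function $C$ almost surely has a unique minimizer $x^\infty$. Then $x(k)$ converges in law to $x^\infty$.

The convergence in (2) is locally uniform, because $F$ is monotone and the limit is continuous. So $R/R^*\to\Lambda/\Lambda^*$ uniformly on $\mathcal X_\tau$. Lemma 3 with $g=\eta\|x\|_2^2$ and $\eta\downarrow0$ shows that $\log(\Lambda(x^\infty)/\Lambda^*)$ is stochastically dominated by $G$. Since $G$ has a continuous law, the portmanteau theorem completes the proof. ∎

### Proof of Proposition 2

Work on $\mathcal A_K$. Let $0<k'\le k$ and $r=\lceil k'\rceil$, and define $x^\circ_p=Z_{p(1)}-Z_{0(r)}$. Suppose that
$$x^\circ\in\mathcal X_\tau\qquad\text{and}\qquad Lk'\gamma<k'-r+1.\tag{12}$$
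Assign weights $\alpha_i$ to distinct samples as follows:

- weight $1$ to the $r-1$ largest samples of row $0$;
- weight $k'-r+1-Lk'\gamma$ to the $r$th largest sample of row $0$;
- weight $k'\gamma$ to the largest sample of each other row.

Let $p(i)$ be the row in which sample $i$ is positive. By (1) and the budget identity,
$$T_{k'}(x)\ge\sum_i\alpha_i\big(Z_{i,p(i)}-y_{p(i)}(x)\big)=\sum_i\alpha_iZ_{i,p(i)}-k'h.\tag{13}$$
Exactly $L+1$ weights lie in $(0,1)$. Equality in (13) forces the corresponding values $Z_{i,p(i)}-y_{p(i)}(x)$ to coincide, which means $x=x^\circ$.

Conversely, at $x^\circ$ their common value $t$ satisfies
$$y(x^\circ)+t\mathbf 1=(Z_{0(r)},Z_{1(1)},\dots,Z_{L(1)})>0.$$
The samples of weight $1$ then have loss above $t$, those of fractional weight have loss $t$, and the rest have loss below $t$. Each weighted sample attains its loss in row $p(i)$. So equality holds in (13), and $x(k')=x^\circ$.

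For fixed $k'$, (12) holds for small $\gamma$, and (13) gives $\min_xT_{k'}\to-q(k')$. The function $q$ is convex, with $q(0)=0$ and $q(k)>\theta N$. It crosses $\theta N$ at a single point $k_0$, which is almost surely not an integer. Feasibility is monotone in the level, so both problems are eventually feasible and $\hat\epsilon N\to k_0$. Hence $\hat K=\lceil k_0\rceil$, and (12) eventually holds at $k'=\hat\epsilon N$ as well.

At a feasible level we have $t<0$, so $y(x^\circ)>0$ and $R(x^\circ)=e^{-y_0}W_r/(L+1)$. As $\gamma\downarrow0$, $y_0\to h$ uniformly on $\mathcal X_\tau$. Row $0$ alone bounds $R^*$ from below, and the point $\gamma^{-1/2}\mathbf 1$ bounds it from above. Together they give $R^*\to e^{-h}/(L+1)$. The ratios therefore converge to $W_K$ and $W_{\hat K}$, and $W_r$ is nonincreasing in $r$. ∎

### Proof of Theorem 2

We may assume $K+L\le N$, since otherwise $\delta=1$. For $r\le K$, consider on $\mathcal A_r$ the vector
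$$U=\frac1{L+1}\big(e^{-Z_{0(r)}},e^{-Z_{1(1)}},\dots,e^{-Z_{L(1)}}\big).$$
Multinomial counting gives its density on the cube $(0,\frac1{L+1})^{L+1}$:
$$\frac{N!}{(r-1)!\,(N-r-L)!}\,U_0^{r-1}\Big(1-\sum_pU_p\Big)^{N-r-L}.$$
This is the restriction of the Dirichlet$(r,1,\dots,1,N-r-L+1)$ density. The Dirichlet mass outside the cube therefore equals $\mathbb P[\mathcal A_r^c]$.

Under the Dirichlet law,
$$1/W_r=U_0\Big/\sum_pU_p\sim\mathrm{Beta}(r,L),\qquad\sum_pU_p\sim\mathrm{Beta}(r+L,N-r-L+1).$$
Leaving the cube requires $\sum_pU_p\ge1/(L+1)$, so $\mathbb P[\mathcal A_K^c]\le\delta$. Since $\mathcal A_K\subseteq\mathcal A_r$,
$$\mathbb P[\mathcal A_K,\ W_r>\lambda]\ge\mathbb P[\mathrm{Beta}(r,L)<1/\lambda]-\mathbb P[\mathcal A_r^c]-\mathbb P[\mathcal A_r\setminus\mathcal A_K]\ge\mathbb P[\mathrm{Beta}(r,L)<1/\lambda]-\delta .$$

Apply Proposition 2 and Fatou's lemma, first as $\gamma\downarrow0$ and then as $h\to\infty$. For large $h$ we have $q(k)>\theta N$ and $\hat K=1$. Taking $r=K$ gives (4), because $-\log\mathrm{Beta}(K,L)\overset d=\sum_{l\le L}E_l/(K+l-1)$. Taking $r=1$ gives (5). ∎

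### Proof of Theorem 3

We use Assouad's hypercube argument. Let $\beta=5\epsilon$ and $a=\sqrt{L/(4\beta N)}$, so that $a^2\le1/20$. Take $\mathcal X_\tau=[-a,a]^L$ and $2L$ rows with $y_{l,\pm}(x)=h\pm x_l$, for any $h\ge1$.

For $v\in\{\pm1\}^L$, let $Z=0$ with probability $1-\beta$. With probability $\beta e^{\pm v_la}/(2L\cosh a)$, let $Z$ equal $E$ in row $(l,\pm)$ and zero elsewhere. Assumption 1 holds with $u=0$, and $\bar\epsilon\ge\beta e^{-2a}\ge3\epsilon$. A direct calculation gives
$$R(x)/R^*=\frac1L\sum_{l=1}^L\cosh(x_l-v_la).$$

Changing one sign of $v$ changes the law of the sample by a Kullback–Leibler divergence of $2N\beta a\tanh(a)/L\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $v$, each event $\{v_l\tilde x_l\le0\}$ therefore has probability at least $1/4$.

The fraction of such indices has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $v$. On that event,
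$$R(\tilde x)/R^*\ge1+\frac{\cosh a-1}8\ge1+\frac{a^2}{16}=1+\frac L{320\,\epsilon N}.\qquad∎$$
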